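# Tight Regret–Violation Trade-offs for Non-stationary CMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how strong a safety guarantee is possible in constrained Markov decision processes (CMDPs) that drift by a total of $B$ over $K$ episodes. Existing algorithms reach zero constraint violation by letting a surplus in one episode pay for a deficit in any other. We allow such cancellation only inside epochs of $L$ episodes, and we determine the minimax dynamic regret as a function of $L$, the permitted violation $v$ and the Slater constant $\delta$. The bounds cover tabular and linear CMDPs, and they match up to factors polynomial in the dimension, the horizon and $\log K$. With no cancellation, the optimal regret is $\delta^{-1}K\sqrt{B/v}$ for $B/\delta^2\ll v\ll B^{1/3}K^{2/3}$. Zero violation in every epoch costs $\delta^{-1}(B^{1/3}K^{2/3}+K/\sqrt L)+BK/(\delta^3L)$. If regret may not cancel either and $\delta$ is small, the minimax rate is $B^{1/4}K^{3/4}$. It falls to $B^{1/3}K^{2/3}$ when local variation budgets are known.

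## 1 INTRODUCTION

Safe reinforcement learning (RL) is often modeled by a CMDP, in which an agent collects reward while keeping its expected utility above a threshold. Many applications drift over time, and many also check safety repeatedly. A clinic, for example, cannot offset an unsafe month against a cautious one.

Wei et al. (2023) gave model-free algorithms with zero violation for non-stationary CMDPs. Their regret is $\tilde O(B^{1/3}K^{4/5})$ in the tabular case, where the variation is assumed to be spread evenly over frames. In the linear case it is $\tilde O(B^{1/4}K^{3/4})$ given only the total budget, and they remark that local budgets improve the exponent to $2/3$. For unknown budgets they introduce a double restart method, whose analysis asks the inner learner for zero violation in every epoch.

This raises two questions. What does it cost to be safe in every epoch, or in every episode? And are local budgets a real source of information, or only a convenience of the analysis?

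**Table 1:** Minimax dynamic regret when violations cancel only within epochs of $L$ episodes. Here $E=B^{1/3}K^{2/3}$, $F=B/\delta^2$ and $1\le B\le\delta^3K$. Rates and thresholds hold up to factors polynomial in the dimension $d$, the horizon $H$ and $\log K$.

| Permitted violation | Epoch length | Minimax regret |
|---|---|---|
| $v\gg E$ | any | $E$ |
| $F\ll v\ll E$ | any | $\delta^{-1}\big(E+K/\sqrt{L+v/B}\big)$ |
| $0\le v\ll F$ | $L\gg F/\delta$ | $\delta^{-1}\big(E+K/\sqrt L+KF/L\big)$ |
| $0\le v\ll F$ | $L\ll F/\delta$ | no algorithm exists |

We answer both questions.

- We prove matching lower and upper bounds for every row of Table 1. The lower bounds need only two states and three actions. The upper bounds hold for all linear CMDPs. The case $L=K$, $v=0$ improves the linear rate of Wei et al. to the optimal $B^{1/3}K^{2/3}/\delta$, without local budgets.
- When neither regret nor violation may cancel, we show that the minimax rate is $\min\{B^{1/4}K^{3/4},\delta^{-1/3}B^{1/3}K^{2/3}\}$. With local budgets it is $B^{1/3}K^{2/3}$. The gap between the exponents $3/4$ and $2/3$ is therefore removable for signed measures and real for cancellation-free ones.
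- We show that the per-epoch requirement of the double restart analysis keeps that analysis from going below $K^{3/4}$, whatever inner learner is used.

Our upper bounds are statistical. The algorithms use least-squares value regression, but they plan over an exponentially large set of policies.

## 2 RELATED WORK

**Non-stationary MDP.** The unconstrained minimax rate is $B^{1/3}K^{2/3}$ (Besbes et al., 2014; Mao et al., 2020). It is attainable without local budgets (Mao et al., 2020), and even without the total budget (Wei and Luo, 2021). Hiding a short change from the learner is a classical lower-bound device (Garivier and Moulines, 2011). Zhang (2026) uses it to obtain a monitoring trade-off in noiseless bandits.

**CMDP.** Efroni et al. (2020) distinguish signed measures from cancellation-free ones. In stationary problems the distinction does not affect the exponent. Square-root bounds hold for cancellation-free measures, even in linear CMDPs without strict feasibility (arXiv:2612.37497). Given a strictly safe policy, $\tilde O(\sqrt K)$ regret is compatible with safety in every episode (Liu et al., 2021). We show that drift breaks the analogues of both statements. Vaswani et al. (2022) showed that strict feasibility introduces a dependence on $\delta$ in the stationary case.

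**Non-stationary CMDP.** The closest works are Wei et al. (2023) and Ding and Lavaei (2023). The latter assumes either local budgets or a known Slater constant. Both give only upper bounds, and only for signed measures. Stradi et al. (2024, 2026) control cancellation-free violation in terms of a corruption level, which one lasting change can make linear in $K$. Si Salem (2026) transfers the unconstrained lower bound to constrained bandits. We know of no earlier characterization of the regret–violation trade-off under a variation budget.

**Borrowed techniques.** Our algorithms use policy certificates (Dann et al., 2019) and layered regression that tolerates misspecification (Auer, 2002; Takemura et al., 2021; Vial et al., 2022). They also use safe baselines and reserves (Wu et al., 2016; Liu et al., 2021), and exponentially growing penalties (Sinha and Vaze, 2024).

## 3 PROBLEM FORMULATION

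There are $K$ episodes of $H$ steps, a state space $\mathcal S$ and a finite action set $\mathcal A$. The initial state $x_1$ is fixed; a random one is handled by prepending a step. Episode $k$ has kernels $\mathbb P_{k,h}$, and deterministic rewards and utilities $r_{k,h},g_{k,h}\in[0,1]$. These are chosen in advance, and the agent sees only its own trajectories.

The CMDP is *linear* with known features $\phi(x,a)\in\mathbb R^d$, $\|\phi\|\le1$. This means that $r_{k,h}$, $g_{k,h}$ and $\mathbb P_{k,h}f$, for every measurable $f:\mathcal S\to[0,1]$, are linear in $\phi$ with coefficients of norm at most $\sqrt d$. Tabular CMDPs are the case $d=|\mathcal S||\mathcal A|$.

A policy is a Markov policy or a mixture of such policies. We write $V_k(\pi)$ and $W_k(\pi)$ for its expected total reward and utility in episode $k$. For a threshold $\rho\in[0,H]$, its *slack* is $W_k(\pi)-\rho$, and its *deficit* is the negative of the slack. Let $\pi_k^*$ maximize $V_k$ subject to $W_k\ge\rho$, with value $V_k^*$. The agent plays $\pi_k$ and collects total utility $G_k$.

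**Assumption 1.** Every episode has a policy with slack at least $\delta\ge0$.

**Variation:** Put $\Delta_K=0$ and, for $k<K$,
$$\Delta_k=\sum_{h}\Big(\|r_{k,h}-r_{k+1,h}\|_\infty+\|g_{k,h}-g_{k+1,h}\|_\infty+\sup_{x,a}\|(\mathbb P_{k,h}-\mathbb P_{k+1,h})(\cdot|x,a)\|_1\Big).$$
The local variation of an interval $I$ is $b(I)=\sum_{k\in I}\Delta_k$. This is the tabular definition of Wei et al., which we also use for linear CMDPs. Backward induction on $h$ gives
$$|W_k(\pi)-W_{k+1}(\pi)|\le H\Delta_k.\tag{1}$$
Let $\mathcal M(B,\delta)$ be the class of instances that satisfy Assumption 1 and $b([K])\le B$. Throughout, $1\le B\le K$, $d\ge6$ and $H\ge2$.

**Performance measures:** The signed regret and violation are
$$\mathcal R=\mathbb E\sum_k\big(V_k^*-V_k(\pi_k)\big),\qquad \mathcal V=\mathbb E\sum_k\big(\rho-W_k(\pi_k)\big).$$
Their cancellation-free versions $\mathcal R^+$ and $\mathcal V^+$ take the positive part of each summand. For $L$ dividing $K$, split the episodes into consecutive *epochs* $I_1,\dots,I_{K/L}$ of length $L$, and set
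$$\mathcal V_L=\sum_i\Big(\mathbb E\sum_{k\in I_i}\big(\rho-W_k(\pi_k)\big)\Big)^+.$$
Then $\mathcal V\le\mathcal V_L\le\mathcal V^+$. Zero violation in the sense of Wei et al. is $\mathcal V_K=0$. Table 1 reports the least worst-case $\mathcal R$ among algorithms that have $\mathcal V_L\le v$ on all of $\mathcal M(B,\delta)$.

The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide polynomials in $d,H,\log K$. We write $a\ll a'$ if $a'\ge Pa$ for a fixed, sufficiently large such polynomial $P$. The letters $c,C$ denote positive absolute constants.

## 4 ALGORITHMS

All our algorithms rest on the following estimates, which are constructed in Appendix D.

**Lemma 1.** There are a number $\kappa=O(d^{3/2}H^2\log^2(2dHK))$ with $\kappa\ge H$, and a set $\Pi$ consisting of all mixtures of finitely many policies, with the following properties.

(i) For every $k$ and every policy $\pi$, some $\pi'\in\Pi$ has $V_k(\pi')\ge V_k(\pi)-1/K$ and $W_k(\pi')\ge W_k(\pi)-1/K$.

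From episodes $t,\dots,k-1$, the agent can compute affine functions $\bar V_k,\bar W_k:\Pi\to[0,H+1]$ and $w_k:\Pi\to[0,\infty)$. For any algorithm that plays in $\Pi$, with probability at least $1-1/(HK)$, the following hold for all intervals $I=\{t,\dots,t+n-1\}$, with $b=b(I)$.

(ii) For $k\in I$ and $\pi\in\Pi$, both $\bar V_k(\pi)-V_k(\pi)$ and $\bar W_k(\pi)-W_k(\pi)$ lie in $[\,1/K-\kappa b,\ w_k(\pi)+\kappa b\,]$.

(iii) $\sum_{k\in I}w_k(\pi_k)\le\kappa\sqrt n+\kappa nb$.

(iv) $\big|\sum_{k\in I}(G_k-W_k(\pi_k))\big|\le\kappa\sqrt n$.

Using *frames* of length $D$ means restarting these estimates every $D$ episodes. Define
$$D_*=\lceil(K/B)^{2/3}\rceil,\qquad D_0=\lceil64\kappa^2/\delta^2\rceil.$$
We use two subroutines.

- The **planner** with relaxation $\epsilon\ge0$ returns a maximizer $\tilde\pi_k\in\Pi$ of $\bar V_k$ subject to $\bar W_k(\pi)\ge\min\{\rho-\epsilon,\max_\Pi\bar W_k\}$.
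- A **rescue run** starts its own fresh estimates and plays a maximizer of $\bar W_k$ for $D_0$ consecutive episodes.

**Algorithm 1 (Doubling Penalty).** Use frames of length $D_*$. Set $\Gamma=\kappa D_*B$ and $\lambda=1$. In each episode:

1. Play a maximizer $\pi_k\in\Pi$ of $\bar V_k(\pi)-\lambda(\rho-\bar W_k(\pi))^+$.
2. Record $u_k=(\rho-\bar W_k(\pi_k))^+$.
3. Double $\lambda$ if the values $u_k$ recorded since the last doubling sum to at least $2\Gamma$.

**Algorithm 2 (Baseline Mixing).** The inputs are a frame length $D$ and a margin $\sigma\in[0,\delta/8]$. In each frame:

1. Unless this is the first frame, play the current baseline $\pi^b$ for $D_0$ episodes. The test *fails* if the average of $G_k$ is below $\rho+\delta/2$.
2. In the first frame, or after a failed test, do a rescue run. Let $\pi^b$ be the uniform mixture of the policies played in that run.
3. In each remaining episode, obtain $\tilde\pi_k$ from the planner with $\epsilon=0$, and play
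$$\pi_k=p_k\tilde\pi_k+(1-p_k)\pi^b,\qquad p_k=\frac{\delta}{\delta+8(w_k(\tilde\pi_k)+\sigma)}.$$

**Algorithm 3 (Utility Reserve).** The inputs are $L$ and $y\ge0$. Set $z=y+\kappa\sqrt L+H+\delta D_0$. Let $Z$ be the sum of $G_k-\rho$ so far in the current epoch. Repeat:

1. If $Z<z$, do a rescue run, cut short if the epoch ends.
2. Otherwise play one episode of the planner, with $\epsilon=0$ and frames of length $D_*$.

The frames run through all $K$ episodes and ignore epoch boundaries.

## 5 RESULTS ON THE REGRET–VIOLATION TRADE-OFF

In this section $0<\delta\le1/32$ and $1\le B\le\delta^3K$. Hence $F=B/\delta^2$ is at most $E=B^{1/3}K^{2/3}$. We state the results and explain the main ideas here. The proofs are in Appendices C and E.

### 5.1 Lower Bounds

**Theorem 1.** Suppose an algorithm has $\mathcal R\le R$ and $\mathcal V_L\le v$ on all of $\mathcal M(B,\delta)$.

(a) $R\ge E/16$.

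(b) If $v\le E/32$, then
$$R\ge\frac c\delta\left(E+\frac{K}{\sqrt{(L+(v+F)/B)\log K}}\right).$$
This holds even if the agent is given a policy with slack $\delta$ in every episode.

(c) Let $T_0=\lfloor F/(16000\delta)\rfloor$, which is at least $2$. If $v<\delta T_0/8$, then $L>T_0$, and the regret is at least $KT_0/(8L)$ on a *stationary* instance.

For (b), we put the rewarding actions exactly on the constraint boundary. A drop of size $\epsilon$ in their utility goes unnoticed for about $\epsilon^{-2}$ episodes, and the budget pays for about $B/\epsilon$ drops. So the agent either keeps a margin $\epsilon$, at regret $\epsilon K/\delta$, or accepts violation $B/\epsilon^2$. For (c), we spend the whole budget at the end of one epoch. The agent does not know which epoch, so it must buy a reserve in each.

Take $L=1$. Part (c) forces $v\ge cF$, and then (b) gives, for $v\le E/32$,
$$R^2\,v\ \ge\ \frac{c\,BK^2}{\delta^2\log K}.\tag{2}$$
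For example, fix $\delta$. Any algorithm with the regret $\tilde O(B^{1/4}K^{3/4})$ of Wei et al. has $\mathcal V^+=\tilde\Omega(\sqrt{BK})$ on some instance, even if its signed violation is zero.

### 5.2 Upper Bounds

**Theorem 2.** The following hold on $\mathcal M(B,\delta)$.

(a) Algorithm 1 has $\mathcal R=\tilde O(E)$ and $\mathcal V^+=\tilde O(E)$. This part also holds for $\delta=0$ and every $1\le B\le K$.

(b) For $\sigma=0$ and $2D_0\le D\le K$, Algorithm 2 has
$$\mathcal V^+=\tilde O(DB),\qquad \mathcal R^+=\tilde O\big(\delta^{-1}(K/\sqrt D+DB)\big).$$

(c) For $L\ge D_0$, Algorithm 3 has
$$\mathcal V_L=\tilde O(F),\qquad \mathcal R^+=\tilde O\big(\delta^{-1}(E+K/\sqrt L+Ky/L)\big).$$
If $y=3\kappa D_0B+2$ and $L\ge2y/\delta$, then $\mathcal V_L=0$.

**Corollary 1.** The minimax regret is as stated in Table 1.

*Proof.* The first row follows from parts (a) of the two theorems, and the last row from Theorem 1(c).

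For the second row, the lower bound is Theorem 1(b). If $L\le v/B$, use Algorithm 2 with $D=\tilde\Theta(v/B)$ small enough that $\mathcal V^+\le v$. Since $v\gg F$, we can also keep $D\ge2D_0$. If $L>v/B$, then $L\ge D_0$, and we use Algorithm 3 with $y=0$.

In the third row $(v+F)/B=O(L)$, so Theorem 1(b,c) gives the lower bound. Theorem 2(c) matches it because $3\kappa D_0B+2=\tilde O(F)$. ∎

## 6 LOCAL VARIATION BUDGETS

Theorem 2(a) shows that signed regret needs neither local budgets nor a Slater margin. The picture changes when regret may not cancel. A rewarding action can become feasible for a short time without the agent noticing, and the missed reward cannot be made up later.

**Algorithm 4 (Relaxed Planner).** In every episode, play the planner with relaxation $\epsilon$. Compute $\bar V_k$ with frames of length $D_*$, and $\bar W_k$ with frames of length $\lceil\epsilon^{-2}\rceil$.

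**Theorem 3.** Let $0\le\delta\le1/32$ and $(B/K)^{1/3}\le\epsilon\le1/32$.

(a) For every algorithm, some instance in $\mathcal M(B,\delta)$ has
$$\mathcal V\ge\frac{\epsilon K}4\qquad\text{or}\qquad\mathcal R^+\ge\frac{c\,B}{\epsilon^2(\delta+\epsilon)\log(4+4\delta/\epsilon)}.$$

(b) Algorithm 4 has $\mathcal V^+=\tilde O(\epsilon K)$ and $\mathcal R^+=\tilde O\big(E+\frac{B}{\epsilon^2(\delta+\epsilon)}\big)$.

Consequently, for $B\le2^{-20}K$,
$$\inf_{\text{algorithms}}\ \sup_{\mathcal M(B,\delta)}\max\{\mathcal R^+,\mathcal V^+\}=\tilde\Theta\Big(\min\big\{B^{1/4}K^{3/4},\ \delta^{-1/3}B^{1/3}K^{2/3}\big\}\Big).\tag{3}$$

Both (2) and (3) come from not knowing *when* the budget is spent. Let $b_T$ denote the variation of frame $T$.

**Theorem 4.** Use frames of length $D_*$.

(a) Suppose the agent is given numbers $\tilde b_T\ge b_T$ with $\sum_T\tilde b_T=O(B)$. The planner with $\epsilon=\kappa\tilde b_T$ in frame $T$ has $\mathcal R^+,\mathcal V^+=\tilde O(E)$, even for $\delta=0$.

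(b) Suppose $0<\delta\le 1/32$, $F\ll E$, and $b_T\le\tilde b:=BD_*/K$ for all $T$. Algorithm 2 with $D=D_*$ and $\sigma=4\kappa\tilde b$ has $\mathcal R^+=\tilde O(E/\delta)$ and $\mathcal V^+=\tilde O(F)$.

The hypothesis in (b) is the even-spread condition that Wei et al. use for tabular CMDPs, taken at our frame length. By (2), the conclusion is impossible given the total budget alone. Theorems 3 and 4 are proved in Appendix F.

## 7 UNKNOWN VARIATION BUDGETS

Lemma 2 of Wei et al. assumes that the best-tuned inner learner meets the constraint in expectation in every epoch. This is the condition $\mathcal V_L=0$, with their epoch length $W$ as our $L$.

Fix $\delta$ and assume only a total budget. By Theorem 1, such a learner has regret $\tilde\Omega(K/\sqrt L+BK/L)$, even if it never discards data. The bound for the outer bandit contains a term $\sqrt{KL}$, and $K/\sqrt L+\sqrt{KL}\ge2K^{3/4}$. So no choice of inner learner or epoch length takes that argument below $K^{3/4}$. For their linear choice $L=\sqrt K$, Theorem 1(c) also shows that the per-epoch condition can be guaranteed only if $B=O(\sqrt K)$.

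The regret in Theorem 1(c) is incurred on a stationary instance. An agent that promises zero violation for all budgets up to $\bar B\le\delta^3K$ therefore pays $\Omega(\bar BK/(\delta^3L))$ even when nothing changes. In contrast, Algorithm 2 with $\sigma=0$ never uses $B$. One choice of $D\gg\delta^{-2}$ puts it on the optimal $L=1$ curve for all $1\le B\ll K/D^{3/2}$ at once.

## 8 CONCLUSION

We have determined how much regret a drifting CMDP charges for safety over shorter periods, and we have shown that local budgets change the minimax exponents. We have not optimized the dependence on $d$ and $H$, or resolved the narrow transition regions between the rows of Table 1. It also remains open whether algorithms as cheap as Non-stationary Triple-Q can attain the same trade-off.

## A NOTATION TABLE

| Notation | Definition |
|---|---|
| $E,\ F$ | $B^{1/3}K^{2/3}$ and $B/\delta^2$ |
| $L,\ D$ | epoch length and frame length |
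| $D_*,\ D_0$ | balanced frame length and length of a rescue run |
| $b(I),\ b_T$ | variation of interval $I$ and of frame $T$ |
| $\bar V_k,\ \bar W_k,\ w_k$ | optimistic values and their width |
| $\kappa$ | the factor in Lemma 1 |
| $s_k(a)$ | slack of action $a$ in episode $k$ of a hard instance |

## B AUXILIARY LEMMAS

**Lemma 2** (Jin et al., 2020, Lemmas D.2 and D.4). Let $(\mathcal F_\tau)$ be a filtration. Let $\phi_\tau\in\mathbb R^d$ be $\mathcal F_{\tau-1}$-measurable with $\|\phi_\tau\|\le1$, and let $x_\tau$ be $\mathcal F_\tau$-measurable. Put $\Lambda_n=\mathbf I+\sum_{\tau\le n}\phi_\tau\phi_\tau^\top$.

(i) $\sum_{\tau\le K}\|\phi_\tau\|^2_{\Lambda_{\tau-1}^{-1}}\le2d\log(1+K)$.

(ii) Let $\mathcal U$ be a class of functions bounded by $H$, with a sup-norm $1/K$-cover of size $N$. With probability at least $1-p$, for all $n\le K$ and $f\in\mathcal U$,
$$\Big\|\sum_{\tau\le n}\phi_\tau\big(f(x_\tau)-\mathbb E[f(x_\tau)|\mathcal F_{\tau-1}]\big)\Big\|^2_{\Lambda_n^{-1}}\le4H^2\Big(\frac d2\log(1+K)+\log\frac Np\Big)+8.$$

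**The hard instances.** Take $H=2$, $\mathcal S=\{0,1\}$, $\mathcal A=\{0,1,2\}$ and $\rho=1/2$. At the first step, action $a$ earns reward $\mathbb 1\{a\ne0\}$ and no utility. It leads to state $1$ with probability $1/2+s_k(a)$, where $|s_k(a)|\le1/4$. The second step gives no reward, and its utility equals the state.

Thus $s_k=(s_k(0),s_k(1),s_k(2))$ lists the slacks of the three actions, and $\Delta_k=2\|s_{k+1}-s_k\|_\infty$. "Playing $a$" always refers to the first step. These instances are linear with $d=6$, and padding gives larger $d$ and $H$. Their variation in the parameter norms of Wei et al. is within a constant factor of ours.

Fix an algorithm. The law of its history up to any episode depends only on the instance up to that episode. We may therefore build an instance block by block, using expectations under the part already built. The result is a deterministic instance.

**Lemma 3.** Suppose two hard instances agree before a block of $n$ episodes, and their slacks differ by at most $\gamma$ inside it. Let $\mathbb E$ and $\mathbb E'$ refer to the two laws of the history through that block.

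(i) If $n\gamma^2\le1/16$, the two laws are within total variation distance $1/2$.

(ii) If $\ell\ge1$ and $n\gamma^2\le1/(128\ell)$, then $\mathbb E'X\le3\,\mathbb EX+e^{-\ell}$ for every function $X\in[0,1]$ of this history.

*Proof.* The log-likelihood ratio $\Xi$ of the primed law to the unprimed one is a sum of $n$ terms. All transition probabilities involved lie in $[1/4,3/4]$, so each term lies in $[-4\gamma,4\gamma]$. Under the primed law, the conditional mean of a term is a Bernoulli divergence, which is at most $16\gamma^2/3$. Pinsker's inequality gives (i).

In (ii), the conditional means sum to at most $1/2$. The Azuma–Hoeffding inequality gives $\Pr'(\Xi>1)\le\exp(-1/(128n\gamma^2))\le e^{-\ell}$. Finally, $\mathbb E'[X\mathbb 1\{\Xi\le1\}]\le e\,\mathbb EX$. ∎

**Lemma 4.** Fix an instance before a stretch of $T$ episodes. Let $0<\gamma\le1/4$, and let $s_0,s,s-\gamma\in[-1/4,1/4]$. The stretch can be filled with the vectors $(s_0,s,s-\gamma)$ and $(s_0,s-\gamma,s)$, using variation at most $64\gamma^3T$ inside it, so that
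$$\mathbb E[N_+-N_-]\le T/2\qquad\text{and}\qquad\mathbb EN_+\le3T/4.$$
Here $N_+$ and $N_-$ count the plays of the better and the worse of actions $1$ and $2$.

*Proof.* Cut the stretch into blocks of length $\lfloor1/(16\gamma^2)\rfloor\ge1/(32\gamma^2)$, the last possibly shorter. There are at most $32\gamma^2T$ boundaries, and each costs at most $2\gamma$.

In a block, let $Y\in[-1,1]$ be the fraction of plays of action $1$ minus that of action $2$. Let $\mathbb E_a$ refer to making $a$ the better action. Lemma 3(i) gives $\mathbb E_1Y+\mathbb E_2[-Y]\le1$. Choose an $a$ whose term is at most $1/2$, and sum over the blocks. The second inequality follows from $2N_+\le T+N_+-N_-$. ∎

## C PROOF OF THEOREM 1

Call the slack vector $(\delta,0,0)$ *flat*, and call $(\delta,-\epsilon,-\epsilon)$ *lowered*. Consider a block of $n$ episodes in which action $0$ is played a fraction $X$ of the time.

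- If the block is flat, then $V_k^*=1$. Its expected regret is $n\,\mathbb EX$, and its expected slack is $\delta n\,\mathbb EX$.
- If the block is lowered, its expected deficit is $n(\epsilon-(\delta+\epsilon)\mathbb EX)$.

### C.1 Part (a)

This is the standard unconstrained bound. Modify the hard instances so that the only reward is the second state, and every action has utility $1$ at the first step. Lemmas 3 and 4 are unaffected.

Apply Lemma 4 with $T=K$, $\gamma=\frac14(B/K)^{1/3}$, $s=0$ and $s_0=-\gamma$. The variation is at most $B$, and $\mathcal R=\gamma(K-\mathbb EN_+)\ge\gamma K/4=E/16$.

### C.2 Part (b)

Return to the original hard instances. Apply Lemma 4 with the same $T$ and $\gamma\le\delta$, and with $s=0$, $s_0=\delta$. Let $N_0$ count the plays of action $0$. Then $\mathcal R=\mathbb EN_0$ and $\mathbb EN_-\ge K/4-\mathbb EN_0/2$. Hence
$$v\ge\mathcal V=\gamma\,\mathbb EN_--\delta\,\mathbb EN_0\ge E/16-2\delta R.$$
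Since $v\le E/32$, we obtain
$$\delta R\ge E/64\ge v/2.\tag{4}$$

For the second term, let $n$ be the least multiple of $L$ with $n\ge\max\{16v/B,\delta^{-2}\}$. Then $n\le K$ and $n\le L+(16v+F)/B$. Set
$$\epsilon=(128\,n\log K)^{-1/2}\le\delta,\qquad q=\epsilon/\delta,\qquad M=\lfloor2v/(n\epsilon)\rfloor+1.$$
Since $K\ge\delta^{-3}\ge2^{15}$, we have $1/K\le4\epsilon\le q/8$.

Form $\lfloor K/n\rfloor$ blocks of length $n$, and make any leftover episodes at the end flat. Process the blocks in order. Lower a block if fewer than $M$ blocks have been lowered so far and making it flat would give $\mathbb EX<q/24$. Otherwise make it flat. The variation is at most $4\epsilon M\le8v/n+4\epsilon\le B$, and action $0$ always has slack $\delta$.

In a lowered block, Lemma 3(ii) with $\ell=\log K$ gives $\mathbb EX\le q/8+1/K\le q/4$. Its expected deficit is therefore at least $n(\epsilon-2\delta q/4)=n\epsilon/2$. Each block is a union of epochs. So the number $j$ of lowered blocks satisfies $jn\epsilon/2\le\mathcal V_L\le v$, and in particular $j<M$.

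It follows that every flat block has $\mathbb EX\ge q/24$. In a lowered episode, playing action $0$ with probability $q$ is feasible, so the regret is at least $-q$. The blocks cover at least $K/2$ episodes, and thus
$$\delta R\ge\frac{\epsilon}{24}\Big(\frac K2-jn\Big)-jn\epsilon\ge\frac{\epsilon K}{48}-3v.$$
By (4), $7\delta R\ge\epsilon K/48$. Combining this with (4) and the bound on $n$ proves (b).

### C.3 Part (c)

Call a stretch of $T\le T_0$ episodes a *burst* if it is built by Lemma 4 with $s=\delta$, $\gamma=5\delta$ and $s_0=-4\delta$. Every episode of a burst has an action with slack $\delta$. Nevertheless, the agent's expected slack over the burst is at most
$$\tfrac34T\delta-\tfrac14T\cdot4\delta=-\delta T/4.$$
Consider an instance that is flat before the burst and keeps its last slack vector afterwards. Its variation is at most $10\delta+8000\delta^3T_0\le B$.

Suppose $L\le T_0$. Start with a burst of length $L\lfloor T_0/L\rfloor\ge T_0/2$, which fits because $T_0\le K$. It gives $\mathcal V_L\ge\delta T_0/8>v$, a contradiction. So $L>T_0$.

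Now fix an epoch and put a burst in its last $T_0$ episodes. Let $N$ count the plays of action $0$ in the earlier part of that epoch. Then $v\ge\delta T_0/4-\delta\,\mathbb EN$, so $\mathbb EN\ge T_0/8$. The law of $N$ is the same on the instance that is always flat. Summing over the epochs, the regret on that instance is at least $KT_0/(8L)$. ∎

## D PROOF OF LEMMA 1

Let $\iota=\log(2dHK)$, $J=\lceil\log_2K\rceil$, $m=2d\log(1+K)$ and $\beta=C_1dH\iota$, where $C_1$ is a large absolute constant.

**Step 1: the policy set.** Take a $1/(2HK)$-net of the ball of radius $H\sqrt d$, with $e^{O(d\iota)}$ points. Each point $u$ defines a decision rule $x\mapsto\arg\max_a\langle\phi(x,a),u\rangle$, with ties broken in a fixed order. Let $\Pi_0$ be the set of policies that use such a rule at every step, and let $\Pi$ be the set of their mixtures.

For $\alpha\in[0,1]$, the optimal $Q$-functions for the reward $\alpha r_k+(1-\alpha)g_k$ are linear with coefficients in this ball. Acting greedily for the nearest net points loses at most $1/(HK)$ per step. So, for any policy $\pi$, the minimax theorem gives
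$$\max_{\pi'\in\Pi}\min_{\alpha\in[0,1]}\Big[\alpha\big(V_k(\pi')-V_k(\pi)\big)+(1-\alpha)\big(W_k(\pi')-W_k(\pi)\big)\Big]\ge-1/K.$$
This proves (i).

**Step 2: the estimates.** Fix the starting episode $t$, and write $\phi_{\tau,h}=\phi(x_{\tau,h},a_{\tau,h})$. For each $h$ and $0\le j\le J$, keep a set $\Psi_{h,j}$ of episodes, initially empty, together with
$$\Lambda_{h,j}=\mathbf I+\sum_{\tau\in\Psi_{h,j}}\phi_{\tau,h}\phi_{\tau,h}^\top.$$
After episode $\tau$, add $\tau$ to every $\Psi_{h,j}$ for which $\|\phi_{\tau,h}\|_{\Lambda_{h,j}^{-1}}>2^{-j}$. Lemma 2(i) gives $|\Psi_{h,j}|\le m4^j$.

At the start of episode $k$, define the bonuses
$$\psi_{h,j}(\phi)=\beta2^{-j}+\beta\big(2^j\|\phi\|_{\Lambda_{h,j}^{-1}}-1\big)^+,\qquad\psi_h=\min_j\psi_{h,j}\le\psi_{h,0}=\beta,$$
and the regression coefficients
$$\hat u_{h,j}[f]=\Lambda_{h,j}^{-1}\sum_{\tau\in\Psi_{h,j}}\phi_{\tau,h}\big(g_{\tau,h}(x_{\tau,h},a_{\tau,h})+f(x_{\tau,h+1})\big).$$
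For $\pi\in\Pi_0$, put $\overline U_{H+1}=\underline U_{H+1}=0$. With $\phi=\phi(x,\pi_h(x))$, and with clipping to $[0,H-h+1]$, set
$$\overline U_h(x)=\operatorname{clip}\min_j\big\{\langle\phi,\hat u_{h,j}[\overline U_{h+1}]\rangle+\psi_{h,j}(\phi)\big\},$$
$$\underline U_h(x)=\operatorname{clip}\max_j\big\{\langle\phi,\hat u_{h,j}[\underline U_{h+1}]\rangle-\psi_{h,j}(\phi)\big\}.$$
Let $\bar W_k(\pi)=\overline U_1(x_1)+1/K$. Define $\bar V_k(\pi)$ in the same way, with $r$ in place of $g$. Let $w_k(\pi)$ be $1/K$ plus the sum of the two gaps $(\overline U_1(x_1)-\underline U_1(x_1))^+$, one for $r$ and one for $g$. Extend all three functions affinely to $\Pi$.

**Step 3: the regression error.** Each function $\overline U_{h+1}$ or $\underline U_{h+1}$ is determined by a decision rule, $J+1$ vectors of norm at most $HK$, and $J+1$ matrices $0\preceq\Lambda^{-1}\preceq\mathbf I$. Moving the vectors by $\zeta$ and the matrices by $\zeta^2$ changes the function by at most $(1+\beta2^J)\zeta$. Hence the class of all such functions has a $1/K$-cover with $\log N=O(d^2\iota(\iota+\log C_1))$.

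Membership of $\tau$ in $\Psi_{h,j}$ is determined before $x_{\tau,h+1}$ is drawn. So Lemma 2(ii) applies to the features $\phi_{\tau,h}\mathbb 1\{\tau\in\Psi_{h,j}\}$. Take a union bound over $t,h,j$, and choose $C_1$ large. Then $H\sqrt m\le\beta/2$. Moreover, with probability at least $1-1/(3HK)$, at all times and for all $f$ in the class,
$$H\sqrt d+\Big\|\sum_{\tau\in\Psi_{h,j}}\phi_{\tau,h}\xi_\tau\Big\|_{\Lambda_{h,j}^{-1}}\le\frac\beta2,\qquad\xi_\tau=f(x_{\tau,h+1})-\mathbb P_{\tau,h}f(x_{\tau,h},a_{\tau,h}).$$

Write $g_{k,h}+\mathbb P_{k,h}f=\langle\phi,u\rangle$, where $\|u\|\le H\sqrt d$. Then
$$\hat u_{h,j}[f]-u=\Lambda_{h,j}^{-1}\Big(-u+\sum_{\tau\in\Psi_{h,j}}\phi_{\tau,h}(\xi_\tau+\nu_\tau)\Big),$$
where $\nu_\tau$ is the change in the conditional mean of the target between episodes $k$ and $\tau$. We have $|\nu_\tau|\le H\min\{1,b\}$, and therefore
$$\Big\|\sum_\tau\phi_{\tau,h}\nu_\tau\Big\|_{\Lambda_{h,j}^{-1}}\le\Big(\sum_\tau\nu_\tau^2\Big)^{1/2}\le2^j\,\frac\beta2\min\{1,b\}.$$
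Put $\theta=2^j\|\phi\|_{\Lambda_{h,j}^{-1}}$. The Cauchy–Schwarz inequality and $\theta\le1+(\theta-1)^+$ give
$$|\langle\phi,\hat u_{h,j}[f]-u\rangle|\le\frac{\beta\theta}2\big(2^{-j}+\min\{1,b\}\big)\le\psi_{h,j}(\phi)+\beta b.\tag{5}$$

**Step 4: accuracy.** Let $U_h$ be the true utility value function of $\pi$ in episode $k$. It lies in the clipping range. Backward induction with (5) gives
$$\overline U_h\ge U_h-(H-h+1)\beta b,\qquad\underline U_h\le U_h+(H-h+1)\beta b.$$
The same holds for rewards. This proves (ii) whenever $\kappa\ge H\beta$.

**Step 5: the sum of the widths.** Apply (5) at an index $j$ that attains $\psi_h$. Along the actions of $\pi$, this gives
$$(\overline U_h-U_h)^+\le\mathbb P_{k,h}(\overline U_{h+1}-U_{h+1})^++2\psi_h+\beta b.$$
The same recursion holds for $(U_h-\underline U_h)^+$, and for rewards. Unrolling all four recursions and averaging over the mixture $\pi_k$ yields
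$$w_k(\pi_k)\le\frac1K+8\,\mathbb E\Big[\sum_h\psi_h(\phi_{k,h})\,\Big|\,\text{past},\pi_k\Big]+4H\beta b.\tag{6}$$

Fix $h$. Let $j_k$ be the largest $j$ with $\|\phi_{k,h}\|_{\Lambda_{h,j}^{-1}}\le2^{-j}$; the value $j=0$ always qualifies. Then $\psi_h(\phi_{k,h})\le\beta2^{-j_k}$. If $j_k<J$, episode $k$ joins $\Psi_{h,j_k+1}$. Hence
$$\sum_{k\in I}4^{-j_k}\le\sum_{j<J}4^{-j}m4^{j+1}+n4^{-J}\le4mJ+1,$$
and so $\sum_{k\in I}\psi_h(\phi_{k,h})\le\beta\sqrt{n(4mJ+1)}$.

Apply the Azuma–Hoeffding inequality with a union bound over intervals. With probability at least $1-1/(3HK)$, the sum over $I$ of the conditional expectations in (6) exceeds the realized sum by at most $O(H\beta\sqrt{n\iota})$. This proves (iii) with $\kappa=CH\beta\sqrt d\,\iota$. The same argument for $G_k\in[0,H]$ proves (iv). ∎

## E PROOF OF THEOREM 2

We work on the event of Lemma 1. Its complement adds at most $1$ to each expected total.

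For estimates started at the beginning of an interval $I$, write $\omega_k=w_k(\pi_k)+2\kappa b(I)$. With frames of length $D\le K$, Lemma 1(iii) gives
$$\sum_{k\le K}\omega_k\le2\kappa K/\sqrt D+3\kappa DB.\tag{7}$$
For $D=D_*$, the right side is at most $8\kappa E$.

### E.1 The Two Subroutines

**Lemma 5.** Let the planner take $\bar V_k,w_k$ from a frame with variation $b$, and $\bar W_k,w'_k$ from a frame with variation $b'$. Put $\alpha=0$ if $\kappa b'\le\epsilon$, and $\alpha=\kappa b'/(\delta+\epsilon)$ otherwise. Then
$$\rho-W_k(\tilde\pi_k)\le\epsilon+w_k'(\tilde\pi_k)+2\kappa b',\qquad V_k^*-V_k(\tilde\pi_k)\le w_k(\tilde\pi_k)+2\kappa b+\alpha H.$$

*Proof.* Assumption 1 and Lemma 1(i,ii) give
$$\max_\Pi\bar W_k\ge\rho+\delta-\kappa b'.\tag{8}$$
So $\bar W_k(\tilde\pi_k)\ge\rho-\epsilon-\kappa b'$, and Lemma 1(ii) gives the first claim.

The second claim is trivial if $\alpha\ge1$. Otherwise, mix $\pi_k^*$ with a policy of slack at least $\delta$, giving the latter weight $\alpha$. Let $\pi'\in\Pi$ approximate this mixture as in Lemma 1(i). Then $\bar W_k(\pi')\ge\rho+\alpha\delta-\kappa b'\ge\rho-\epsilon$, so the planner may choose $\pi'$. Hence $\bar V_k(\tilde\pi_k)\ge\bar V_k(\pi')\ge V_k^*-\alpha H-\kappa b$. Apply Lemma 1(ii) once more. ∎

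In a rescue run $I$, inequality (8) and Lemma 1(ii) give $\rho+\delta-W_k(\pi_k)\le\omega_k$, where $\omega_k$ refers to the run's own estimates. We have $\kappa\sqrt{D_0}\le\delta D_0/8$. So every run, complete or not, satisfies
$$\sum_{k\in I}\big(\rho+\delta-W_k(\pi_k)\big)^+\le\delta D_0/8+3\kappa D_0\,b(I).\tag{9}$$

From now on, $\omega_k$ refers to the frames.

### E.2 Part (a)

Let $\lambda_k$ be the penalty in episode $k$, and let $b$ be the variation of the frame containing $k$. Compare $\pi_k$ with the approximation of $\pi_k^*$ from Lemma 1(i). This gives
$$V_k^*-\bar V_k(\pi_k)\le(1+\lambda_k)\kappa b-\lambda_ku_k.$$
The terms $\kappa b$ sum to at most $\Gamma$ over all episodes. The completed stages of the doubling give $\sum_k\lambda_ku_k\ge2\Gamma(\lambda_K-1)$. Therefore
$$-2HK\le\sum_k\big(V_k^*-\bar V_k(\pi_k)\big)\le(3-\lambda_K)\Gamma.$$
The regret is thus at most $2\Gamma+\sum_k\omega_k=\tilde O(E)$.

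Since $\Gamma\ge H$, the same display gives $\lambda_K\le3+2K$. So there are $O(\log K)$ stages. Since $u_k\le H$, each stage contributes at most $3\Gamma$ to $\sum_ku_k$. Finally, $(\rho-W_k(\pi_k))^+\le u_k+\omega_k$, which gives $\mathcal V^+=\tilde O(E)$.

### E.3 Part (b)

We allow any $\sigma\in[0,\delta/8]$ and prove
$$\mathcal V^+\le C\kappa D_0B+D\sum_T(4\kappa b_T-\sigma)^+,\qquad\mathcal R^+=\tilde O\Big(\frac{K/\sqrt D+DB+K\sigma}\delta\Big).\tag{10}$$
Part (b) is the case $\sigma=0$.

**The baseline.** Suppose $\pi^b$ is created in frame $T$. By (9) and (1), throughout frames $T,\dots,T'$,
$$W_k(\pi^b)\ge\rho+7\delta/8-4\kappa(b_T+\dots+b_{T'}).\tag{11}$$
By Lemma 1(iv), the average observed in a test is within $\delta/8$ of the true average. So a baseline that passes in frame $T$ has slack at least $3\delta/8-\kappa b_T$ throughout that frame.

In either case, the baseline used in Step 3 of frame $T$ has slack at least $\delta/4-4\kappa b_T$ in that frame. In the next frame, its slack is at least $-4\kappa(b_T+b_{T+1})$. Hence the tests contribute at most $8\kappa D_0B$ to the violation.

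**Rescue runs.** Suppose the baseline created in frame $T$ fails in frame $T'$. Its average slack in that test is below $5\delta/8$, so (11) gives $b_T+\dots+b_{T'}>\delta/(16\kappa)$. Each frame lies in at most two such ranges. Hence there are at most $1+32\kappa B/\delta$ rescue runs. By (9), they contribute $O(\kappa D_0B)$ to the violation.

**Mixed episodes.** Write $w=w_k(\tilde\pi_k)$. The choice of $p_k$ means that $(1-p_k)\delta/8=p_k(w+\sigma)$. By Lemma 5, the slack of $\pi_k$ is at least
$$-p_k(w+2\kappa b_T)+(1-p_k)(\delta/4-4\kappa b_T)\ge p_k\sigma+(1-p_k)\delta/8-4\kappa b_T\ge\sigma-4\kappa b_T.$$
This proves the first half of (10).

**Regret.** The width is affine and nonnegative, so $p_kw\le w_k(\pi_k)$. Hence $1-p_k\le8(w_k(\pi_k)+\sigma)/\delta$. By Lemma 5, the regret of a mixed episode is at most
$$p_k(w+2\kappa b_T+H\kappa b_T/\delta)+(1-p_k)H\le CH(\omega_k+\sigma)/\delta.$$
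Sum this using (7). Tests and rescue runs add at most
$$2HD_0\lceil K/D\rceil\le4HK\sqrt{D_0/D}=\tilde O\big(K/(\delta\sqrt D)\big).$$
This proves the second half of (10).

### E.4 Part (c)

Fix an epoch $I$. Let $Y$ be the running sum of $W_k(\pi_k)-\rho$ within it. By Lemma 1(iv), $|Y-Z|\le\kappa\sqrt L$ at all times.

At most one rescue run in the epoch is incomplete. So a collection of runs with total length $N$ has at most $N/D_0+1$ members. By (9), its total slack is at least
$$\tfrac78\delta N-\tfrac18\delta D_0-3\kappa D_0b(I).\tag{12}$$

**Violation.** If the planner is used in the epoch, consider its last use. Just before it $Z\ge z$, so just after it $Y\ge y+\delta D_0$. Only rescue runs follow, and (12) applies to them. If the planner is never used, apply (12) with $N=L\ge D_0$. In both cases the epoch ends with
$$Y\ge\min\{y,\,3\delta L/4\}-3\kappa D_0b(I).$$
Summing over epochs gives $\mathcal V_L\le3\kappa D_0B+1=\tilde O(F)$.

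If $y=3\kappa D_0B+2$ and $L\ge2y/\delta$, every epoch ends with $Y\ge2$. Taking the failure event of Lemma 1 into account, the expected slack of an epoch is at least $2(1-1/(HK))-L/K\ge0$. So $\mathcal V_L=0$.

**Regret.** Suppose the epoch has $N>0$ rescue episodes. When its last rescue run starts, $Y<z+\kappa\sqrt L$. The earlier runs have total length at least $N-D_0$. By Lemma 5, each planner episode has slack at least $-\omega_k$. So (12) gives
$$\delta N\le C\Big(y+\kappa\sqrt L+\delta D_0+\kappa D_0b(I)+\sum_{k\in I}\omega_k\Big).$$
Here $\delta D_0\le\delta\sqrt{D_0L}=O(\kappa\sqrt L)$. Sum over epochs, using (7) and $F\le E$. The total number of rescue episodes is
$$\tilde O\big(\delta^{-1}(E+K/\sqrt L+Ky/L)\big),$$
and each has regret at most $H$. By Lemma 5, a planner episode has regret at most $2H\omega_k/\delta$. These bounds sum to $\tilde O(E/\delta)$. ∎

## F PROOFS OF THEOREMS 3 AND 4

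### F.1 Theorem 3(a)

We reverse the construction of Appendix C.2: lowered blocks are now the default, and flat blocks are rare. Set
$$q=\frac\epsilon{\delta+\epsilon},\qquad\ell=\log\frac4q,\qquad n=\Big\lfloor\frac1{128\ell\epsilon^2}\Big\rfloor,\qquad M=\Big\lfloor\frac B{8\epsilon}\Big\rfloor.$$
We have $\ell\epsilon^2\le2\epsilon^2+\delta\epsilon\le3/1024$, so $n\ge1/(256\ell\epsilon^2)$. Also $M\ge B/(16\epsilon)$, and $Mn\le B/(1024\epsilon^3)\le K/4$.

Form $\lfloor K/n\rfloor$ blocks of length $n$, and make any leftover episodes at the end flat. Process the blocks in order. Make a block flat if fewer than $M$ blocks are flat so far and lowering it would give $\mathbb EX\ge q/2$. Otherwise lower it. The variation is at most $4\epsilon M+2\epsilon\le B$, and action $0$ always has slack $\delta$.

In a flat block, Lemma 3(ii) gives $q/2\le3\,\mathbb EX+q/4$. So the block contributes at least $nq/12$ to $\mathcal R^+$. If $\mathcal R^+\ge Mnq/12$, the second alternative of the theorem holds.

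Otherwise fewer than $M$ blocks are flat. Then every lowered block has $\mathbb EX<q/2$, and hence expected deficit at least $n\epsilon/2$. These blocks cover at least $K-Mn$ episodes. In a flat episode, the slack is $\delta$ times the regret. So the flat episodes have total expected slack at most $\delta\mathcal R^+\le Mn\epsilon/12$. Therefore
$$\mathcal V\ge(K-Mn)\epsilon/2-Mn\epsilon/12\ge\epsilon K/4.$$

### F.2 Theorem 3(b) and Equation (3)

Let $D'=\lceil\epsilon^{-2}\rceil\le K$. Apply Lemma 5, and apply (7) to both frame lengths. Since $B/\epsilon^2\le\epsilon K$,
$$\mathcal V^+\le\epsilon K+2\kappa\epsilon K+3\kappa D'B+1=\tilde O(\epsilon K),\qquad\mathcal R^+\le8\kappa E+\frac{H\kappa D'B}{\delta+\epsilon}+1.$$

For (3), take $\epsilon=\min\{(B/K)^{1/4},(B/(\delta K))^{1/3}\}$. This value is admissible, and $B/K\le\epsilon^3(\delta+\epsilon)\le2B/K$. Hence $B/(\epsilon^2(\delta+\epsilon))$ is within a factor $2$ of $\epsilon K\ge E$. Parts (a) and (b) then both give the order $\epsilon K$. ∎

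### F.3 Theorem 4

In (a), Lemma 5 applies with $\alpha=0$ in every frame. By (7),
$$\mathcal R^+\le8\kappa E+1,\qquad\mathcal V^+\le8\kappa E+\kappa D_*\sum_T\tilde b_T+1=\tilde O(E).$$

In (b), the condition $F\ll E$ gives $\delta(K/B)^{1/3}\ge64\kappa$. Hence $D_*\ge2D_0$ and $\sigma\le8\kappa(B/K)^{1/3}\le\delta/8$. The sum over frames in (10) vanishes, so $\mathcal V^+=\tilde O(F)$. Since $K\sigma=\tilde O(E)$, the regret bound in (10) is $\tilde O(E/\delta)$. ∎
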